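# With a line search, Freund's infeasible-start algorithm has worst-case rate $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

Freund's two-parameter barrier algorithm reduces the infeasibility of a starting point by a factor $\varepsilon^*$ in $O((\sqrt n+n\delta_1)L)$ iterations. Here $\delta_1$ and $\delta_2$ measure the distance from the starting point to feasibility and to optimality, and $L=\ln(n\delta_2/\varepsilon^*)$. We determine how much longer steps can gain. A line search lowers the count to $O((\sqrt{n\min\{\delta_1,\sqrt n\}}+\sqrt n\ln n)L)$, which is $O(n^{3/4}L)$ however large $\delta_1$ is. We construct linear programs with real data showing that the first term is necessary, for large $n$ and $14\ln n\le L\le\exp(n^{1/3})$. The lower bound holds for straight steps of any length and direction that stay in a two-sided neighborhood of the infeasible barrier paths, do not increase the infeasibility, and raise the barrier parameter only as Freund's norm test permits. If the test is dropped, such paths can still need $\Omega(\sqrt nL)$ steps, even from a hot start whose only defect is one wrongly guessed active constraint.

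**Keywords:** Linear program, interior-point, infeasible start, line search, lower bound.

## 1. Introduction

We study the pair of linear programs

$$\text{P:}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad \text{D:}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

with $n\ge2$ inequalities, together with a starting point $(\hat x,\hat y,\hat s)$ that need not satisfy the equations.

Freund [5] gave an algorithm whose complexity is expressed through two measures, $\delta_1$ and $\delta_2$, of the quality of the starting point. It follows barrier problems with two parameters. A norm test decides at each iteration whether to decrease the infeasibility $\varepsilon$ or to increase the barrier weight $\mu$. Reaching $\varepsilon\le\varepsilon^*$ takes $O((\sqrt n+n\delta_1)L)$ iterations, where $L=\ln(n\delta_2/\varepsilon^*)$. We call the coefficient of $L$ the *rate*. The measure $\delta_1$ can be exponential in $L$, so a poor starting point is very costly. At the end of his section 4, Freund mentions a line search as a possible enhancement, and doubts its practical value.

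This paper determines its worst-case value. In the range of $L$ and for the classes of methods specified in sections 3 and 4, the rates are as follows, up to constant factors.

| What may be changed | Worst-case rate |
|---|---|
| Nothing [5] | $\sqrt n+n\delta_1$ |
| The step lengths | $\sqrt{n\min\{\delta_1,\sqrt n\}}$, for $\delta_1\ge\ln^2n$ |
| The step lengths, with an $\ell_p$ norm in the test ($p>1$ fixed, any $\delta_1$) | $n^{1-1/(2p)}$ |
| The step lengths and the whole rule for $\mu$ | $\sqrt n$ |

Thus a line search replaces $n\delta_1$ by its square root, and the dependence on $\delta_1$ stops at $\delta_1=\sqrt n$. The resulting exponent $3/4$ cannot be lowered by better step lengths or directions within the class, because it is a property of the trajectory that the test selects.

Several lines of earlier work are relevant. Freund's barrier problems are closely related to the surface of analytic centers of Mizuno, Todd and Ye [11], and his analysis builds on Mizuno [10]. The rate $\sqrt n$ is known to be attainable by other infeasible-start methods, see Ye, Todd and Mizuno [16] and Karimi and Tunçel [8], and Skajaa, Andersen and Ye [13] for warm starts. We therefore claim no novelty for the order of the upper bound in the last row. We know of no earlier analysis of Freund's algorithm with variable steps.

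For feasible methods, Todd and Ye [15] proved lower bounds of order $n^{1/3}$. Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [12] came close to $\sqrt n$ by repeating inequalities, a device that we also use. Gu and Roos [6] refuted a conjecture that would have given a fixed-step infeasible method the rate $\sqrt n$. Counting straight segments in a wide neighborhood follows Allamigeon et al. [1, 2].

Our examples use a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [3], see also Kaibel and Pashkovich [7]. We count the oscillations of iterated tent maps, as Telgarsky [14] does in another setting. Square-root counts for approximate parametric paths also occur in Mairal and Yu [9].

Section 2 recalls the measures and records an identity. Section 3 describes the algorithm and the class of paths covered by the lower bounds. The results are stated in section 4 and proved in sections 5–7. Section 8 discusses their scope.

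### Notation

The vector of ones is $e$, and $\mathrm e^t$ is the exponential. The $\ell_p$ norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The diagonal matrices of $x$ and $s$ are $X$ and $S$. For two triples $(x,s,\varepsilon)$, the prefix $\Delta$ denotes the second value of a quantity minus the first.

## 2. The infeasible-start problem and a basic identity

We assume that $A$ has full row rank and that P and D have optimal solutions. As in [5], the starting point satisfies $\hat x>0$, $\hat s>0$ and $\hat X\hat Se=\hat\theta e$ for a scalar $\hat\theta$. Freund's measures are

$$\delta_1=\min\ \max\{\|\hat X^{-1}(\tilde x-\hat x)\|,\ \|\hat S^{-1}(\tilde s-\hat s)\|\},\qquad 
\delta_2=\min\ \max\{1,\ \|\hat X^{-1}x^*\|_\infty,\ \|\hat S^{-1}s^*\|_\infty\}.$$

The first minimum is over all solutions of $A\tilde x=b$, $A^T\tilde y+\tilde s=c$, of any sign. The second is over optimal solutions.

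A *point* is a triple $(x,s,\varepsilon)>0$ such that, for some $y$,

$$Ax=b+\varepsilon(A\hat x-b),\qquad A^Ty+s=c+\varepsilon(A^T\hat y+\hat s-c).\tag{2.1}$$

Thus $x$ and $s$ are feasible for a perturbed program P($\varepsilon$) and its dual. The point is *$\mu$-centered* if $\|XSe/(\varepsilon\mu)-e\|\le1/4$. Put

$$N_p(x,s)=\|\hat Sx\|_p+\|\hat Xs\|_p .$$

**PROPOSITION 2.1**

*Let $\tilde x$ and $\tilde s$ satisfy the equations of P and D, and define*

$$\Phi=(\hat s-\tilde s)^T(x-\hat x)+(\hat x-\tilde x)^T(s-\hat s)+(1-\varepsilon)(\hat x-\tilde x)^T(\hat s-\tilde s).$$

*For nonnegative solutions of (2.1),*

$$\Delta x^T\Delta s=\Delta\varepsilon\,\Delta\Phi,\tag{2.2}$$

$$(1-\varepsilon)\Phi=N_1-x^Ts-n\hat\theta.\tag{2.3}$$

*If $\tilde x,\tilde s$ attain the minimum defining $\delta_1$, and $\varepsilon\le1$, then*

$$\Phi\le\delta_1\big(N_2+(2\sqrt n+\delta_1)\hat\theta\big).\tag{2.4}$$

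*Proof*

The vector $\Delta x-\Delta\varepsilon(\hat x-\tilde x)$ lies in the null space of $A$, and $\Delta s-\Delta\varepsilon(\hat s-\tilde s)$ lies in its row space. Their orthogonality is (2.2). Taking $(\hat x,\hat s,1)$ as one of the two triples gives (2.3). For (2.4), apply Cauchy–Schwarz to each term after scaling by $\hat S$ or $\hat X$. □

**PROPOSITION 2.2** (from the proof of [5, lemma 7.2]; see also [10])

*A $\mu$-centered point with $\varepsilon\le1$ satisfies $N_1\le n(\tfrac54\mu+\hat\theta\delta_2)$.*

*Proof*

Let $x^*,s^*$ attain $\delta_2$, and put $x'=\varepsilon\hat x+(1-\varepsilon)x^*$ and $s'=\varepsilon\hat s+(1-\varepsilon)s^*$. By (2.2) with $\Delta\varepsilon=0$,

$$\varepsilon N_1\le x^Ts'+s^Tx'=x^Ts+(x')^Ts'.$$

Here $x^Ts\le\frac54n\varepsilon\mu$, and the complementarity of $x^*$ and $s^*$ gives $(x')^Ts'\le\varepsilon n\hat\theta\delta_2$. □

## 3. The path-following algorithm with a line search

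Let $(\bar x,\bar s,\bar\varepsilon)$ be $\bar\mu$-centered. Freund's Newton step to new parameters $(\varepsilon,\mu)$ finds the unique $g$ for which

$$x=\bar X(e+g),\qquad s=\varepsilon\mu\bar X^{-1}(e-g)\tag{3.1}$$

satisfy (2.1). Since $x_js_j=\varepsilon\mu(1-g_j^2)$, the result is a $\mu$-centered point if and only if $\|g\|_4\le1/2$.

Fix $p\in[1,\infty]$ and $\varepsilon^*\in(0,1)$, and put $\beta=1+1/(4\sqrt n-2)$.

**ALGORITHM LS($p$)**

**Step 0.** Set $(\bar x,\bar s,\bar\varepsilon,\bar\mu)=(\hat x,\hat s,1,\hat\theta)$.

**Step 1.** Stop if $\bar\varepsilon\le\varepsilon^*$. If $N_p(\bar x,\bar s)\le(\frac54+\beta)n\bar\mu$, go to step 2. Otherwise go to step 3.

**Step 2.** Take the Newton step to $(\alpha\bar\varepsilon,\bar\mu)$, with the smallest $\alpha\in[\frac12,1]$ for which $\|g\|_4\le\frac12$. Return to step 1.

**Step 3.** Take the Newton step to $(\bar\varepsilon,\beta\bar\mu)$. Return to step 1.

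LS(2) is Freund's algorithm with $\gamma=1/4$, changed only in the choice of $\alpha$. The search needs no new factorization, because $g$ is a combination of three fixed vectors with coefficients $\alpha$, $1$ and $1/\alpha$. In the *doubling variant*, step 3 is repeated, once entered, until $\mu$ has at least doubled.

Both steps are well defined. If $\varepsilon=\bar\varepsilon$, then (2.2) gives $\|g\|\le\|e-\bar X\bar s/(\varepsilon\mu)\|$. In step 3 this is at most $\frac1{4\beta}+(1-\frac1\beta)\sqrt n=\frac12$. In step 2 it is at most $\frac14$ at $\alpha=1$. By continuity, step 2 has $\alpha<1$ and

$$\alpha=\tfrac12\quad\text{or}\quad\|g\|\ge\|g\|_4=\tfrac12.\tag{3.2}$$

By proposition 2.2, the test can fail only when $\beta\bar\mu<\hat\theta\delta_2$. Both variants therefore maintain

$$\hat\theta\le\mu\le2\hat\theta\delta_2 .\tag{3.3}$$

On termination the residuals have shrunk by the factor $\varepsilon^*$, and $x^Ts\le\frac52\varepsilon^*\delta_2\hat x^T\hat s$.

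The lower bounds apply to a larger class of methods.

**DEFINITION 3.1**

Let $\Gamma\ge1$. A *$\Gamma$-route* is a polygonal path of points, beginning at $(\hat x,\hat s,1)$, along which $\max_jx_js_j\le\Gamma\min_jx_js_j$.

The route is *$p$-controlled* if $\varepsilon$ never increases and its vertices $(x^i,s^i,\varepsilon^i)$ carry numbers $\mu^i$ such that

$$(x^i)^Ts^i\le\tfrac54n\varepsilon^i\mu^i,\tag{3.4}$$

$$\mu^i\le\Gamma\max\Big(\{\hat\theta\}\cup\{\mu^j: j<i,\ N_p(x^j,s^j)>\tfrac94n\mu^j\}\Big).\tag{3.5}$$

Condition (3.5) lets $\mu$ exceed, by a constant factor, its initial value or any value at which the test has failed. The segments may be chosen with full knowledge of the problem.

## 4. Complexity analysis of the algorithm

**THEOREM 4.1** (Upper bound)

*Let $L\ge\ln(n\delta_2/\varepsilon^*)$. Put $H=\min\{\max\{1,\delta_1\},\sqrt n\}$ if $p=2$, and $H=n^{1-1/p}$ otherwise. Then LS($p$) stops after*

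$$O\big((\sqrt{nH}+\sqrt n\ln n)L\big)$$

*Newton steps. The doubling variant stops after $O(\sqrt{nH}\,L)$ Newton steps.*

In the next two theorems, $\Gamma\ge9$ is fixed, $n$ is sufficiently large in terms of $\Gamma$, and

$$14\ln n\le L\le\exp(n^{1/3}).\tag{4.1}$$

The instances have real data, and the constants in $\Omega(\cdot)$ depend only on $\Gamma$.

**THEOREM 4.2** (Lower bound under the norm test)

*Let $p\in[1,\infty]$, and let $k$ be an integer with $1\le k\le n/(100\Gamma^3)$. There are a linear program with $n$ inequalities, a primal feasible starting point and a tolerance $\varepsilon^*$, with $\delta_1\le\sqrt k$ and $\ln(n\delta_2/\varepsilon^*)\le L$, such that:*

*(i) every $p$-controlled $\Gamma$-route that reaches $\varepsilon\le\varepsilon^*$ has $\Omega(\sqrt{nk^{1-1/p}}\,L)$ segments;*

*(ii) every run of LS($p$) or of its doubling variant traces a $p$-controlled $\Gamma$-route, even if $\alpha\in(0,1]$ and $\beta\ge1$ are chosen freely at each iteration, provided that the iterates remain centered.*

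**THEOREM 4.3** (Lower bound without the test)

*There are a linear program with $n$ inequalities, a starting point and a tolerance $\varepsilon^*$, with $\ln(n\delta_2/\varepsilon^*)\le L$, such that:*

*(i) after deleting one inequality that is inactive at every optimal solution, the starting point is feasible, lies on the central path, and has duality gap at most $\mathrm e^{-L/14}$;*

*(ii) every $\Gamma$-route that ends with $\varepsilon\le\varepsilon^*$ and $x^Ts\le\hat x^T\hat s$ has $\Omega(\sqrt nL)$ segments.*

**COROLLARY 4.4**

*Let $n$ be large, let $L$ satisfy (4.1), and let $\bar\delta\ge\ln^2n$. Over the instances with $\delta_1\le\bar\delta$ and $\ln(n\delta_2/\varepsilon^*)\le L$, the worst-case iteration count of LS(2) is*

$$\Theta\Big(\sqrt{n\min\{\bar\delta,\sqrt n\}}\ L\Big).$$

*No choice of step lengths that keeps the iterates centered improves this order. For the doubling variant the same holds for all $\bar\delta\ge1$.*

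*Proof*

Combine theorem 4.1 with theorem 4.2 for $p=2$, $\Gamma=9$ and $k=\lfloor\min\{\bar\delta^2,n/(100\Gamma^3)\}\rfloor$. □

The largest allowed $k$ gives the third row of the table in section 1. The last row follows from theorem 4.3 and the doubling variant of LS(1).

Before the proofs we indicate where the exponent comes from. By (2.2), a step that makes little progress in $\varepsilon$ must raise $\Phi$ by a large amount. The number of steps is therefore governed by the square root of the range of $\Phi/\mu$. By (2.3), $\Phi$ behaves like an $\ell_1$ norm, whereas Freund's test controls an $\ell_2$ norm. This leaves a range of order $n^{3/2}$, and theorem 4.2 shows that all of it can be used again and again as $\mu$ grows.

## 5. Proof of theorem 4.1

The starting point passes the test, since $N_p(\hat x,\hat s)\le2n\hat\theta$. By [5, theorem 6.1], the first Newton step gives a centered point for Freund's value of $\alpha$, which lies in $[\frac12,\ 1-1/(2+4\sqrt n+15n\delta_1)]$. Using optimal solutions as $\tilde x,\tilde s$ shows that $\delta_1\le\sqrt n\,\delta_2$. Hence $1-\varepsilon\ge1/(21n^{3/2}\delta_2)$ after the first iteration.

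Divide the iterates with $\varepsilon^*<\varepsilon<1$ into *epochs* on which $\lfloor\log_2\mu\rfloor$ and $\lfloor\log_2((1-\varepsilon)/\varepsilon)\rfloor$ are constant. Both integers are nondecreasing, so by (3.3) there are $O(L)$ epochs. It suffices to count the steps within one epoch. Step 3 occurs at most $\ln2/\ln\beta\le3\sqrt n$ times in it.

Let $\varepsilon_0,\mu_0$ be the first parameter values of the epoch, and put $\nu_0=\varepsilon_0\mu_0$. Define $\Phi$ with the vectors that attain $\delta_1$, and set

$$\chi=\frac{\varepsilon_0-\varepsilon}{\varepsilon_0(1-\varepsilon_0)},\qquad\Psi=\frac{(1-\varepsilon_0)\Phi}{\mu_0}.$$

Within the epoch, $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$, $\mu_0\le\mu<2\mu_0$ and $0\le\chi\le1$. By (2.2),

$$\Delta\chi\,\Delta\Psi=-\Delta x^T\Delta s/\nu_0 .\tag{5.1}$$

**LEMMA 5.1**

*Within an epoch:*

*(i) $-4n\le\Psi\le14nH$ at both ends of each step 2;*

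*(ii) a step 2 with $\Delta\chi\le1/(24\sqrt n)$ has $\Delta\chi\,\Delta\Psi\ge1/32$;*

*(iii) two iterates with exactly $j$ occurrences of step 3 between them satisfy*

$$\Delta\chi\,\Delta\Psi\ge-4n(\Delta\chi)^2-(j+2)^2/4.$$

*Proof*

(i) Before step 2, $N_p\le\frac{11}4n\mu$. By (3.1), the step at most doubles each coordinate of $x$ and $s$. Thus $N_p\le11n\mu_0$ at both ends. Now (2.3) and $N_1\le n^{1-1/p}N_p$ give $-4n\le\Psi\le11n^{2-1/p}$. If $p=2$ and $\delta_1\le\sqrt n$, then (2.4) gives $\Psi\le14n\delta_1$.

(ii) We have $1-\alpha\le2\Delta\chi\le1/(12\sqrt n)$, so $\|g\|\ge\frac12$ by (3.2). Write $\bar X\bar s=\bar\nu(e+q)$, where $\bar\nu=\bar\varepsilon\bar\mu\ge\nu_0/2$ and $\|q\|\le\frac14$. Then

$$-\frac{\Delta x^T\Delta s}{\bar\nu}=\alpha\|g\|^2+(1-\alpha)e^Tg+q^Tg\ \ge\ \|g\|\Big(\frac{11}{24}-\frac1{12}-\frac14\Big)\ \ge\ \frac1{16}.$$

(iii) Mark the later iterate with primes, and put $\nu=\varepsilon\mu$. The arithmetic–geometric mean inequality gives

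$$\Delta x^T\Delta s\le\|\sqrt{Xs}-\sqrt{X's'}\|^2,$$

with square roots taken coordinatewise. Centering gives $\|\sqrt{Xs}-\sqrt\nu\,e\|\le\sqrt\nu/4$, and likewise for the later iterate. Also $\nu,\nu'\le2\nu_0$ and $|\ln(\nu'/\nu)|\le2\Delta\chi+j/(2\sqrt n)$. Hence

$$\|\sqrt{Xs}-\sqrt{X's'}\|\le\sqrt{2\nu_0}\,\big(\sqrt n\,\Delta\chi+(j+2)/4\big).$$

Square this and use (5.1). □

*Proof of theorem 4.1*

Consider the part of the epoch from its first step 2 through its last. Let $M\le3\sqrt n$ be the number of occurrences of step 3 in this part. In the doubling variant $M=0$, because $\mu$ cannot double within an epoch.

Put $\omega_0=24\sqrt{nH}$. At most $\omega_0$ steps have $\Delta\chi>1/\omega_0$. For $\omega=\omega_0,2\omega_0,4\omega_0,\dots$, call a step 2 an *$\omega$-step* if $1/(2\omega)<\Delta\chi\le1/\omega$. Such a step raises $\Psi$ by at least $\omega/32$. By lemma 5.1(i), only $O(\ln n)$ values of $\omega$ occur.

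Step 3 may lower $\Psi$, and we control this by grouping steps. Fix $\omega$ and scan the steps in order. Whenever a step 3 is met outside a block, open a block with it. Close the block as soon as it contains as many $\omega$-steps as occurrences of step 3. The last block may remain open. The blocks contain at most $M$ $\omega$-steps in all.

A closed block with $j\ge1$ occurrences of step 3 has $\Delta\chi\ge j/(2\omega)$. By lemma 5.1(iii), across this block

$$\Delta\Psi\ge-4n\Delta\chi-5j\omega .$$

Every step outside the blocks is a step 2, and satisfies $\Delta\Psi\ge-580n\Delta\chi$. This follows from lemma 5.1(ii) if $\Delta\chi\le1/(24\sqrt n)$, and from lemma 5.1(iii) with $j=0$ otherwise.

Let $K$ be the number of $\omega$-steps outside the blocks. Summing up to the end of the last of them gives

$$K\omega/32\le18nH+580n+5M\omega .$$

There are therefore $O(M+nH/\omega)$ $\omega$-steps. Summing over $\omega$ bounds the number of steps in the epoch by $O(\sqrt{nH}+M\ln n)$, which proves both assertions. □

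## 6. A folded cone

Both lower bounds use a polyhedral approximation of the cone $uv\ge z^2$. Let $0<h\le1/10$, and let $r$ be an integer with $2\le r\le1/h$. Put $\tau_i=2^{r-i}h$ and $\lambda_i=\mathrm e^{\tau_i}$ for $0\le i\le r$.

From independent variables $u_0,v_0,f_1,\dots,f_r$, define the linear functions

$$a_i=u_{i-1}-f_i,\qquad a_i'=v_{i-1}-f_i,\qquad u_i=\frac{u_{i-1}+v_{i-1}-f_i}{\lambda_i},\qquad v_i=\lambda_if_i\tag{6.1}$$

for $1\le i\le r$, and $z=(u_r+v_r)/2$. The *folding inequalities* are $a_i\ge0$ and $a_i'\ge0$.

Their slacks determine all the variables. Indeed, if every slack vanishes, then $u_0=v_0=f_1$ and $f_1/\lambda_1=u_1=v_1=\lambda_1f_1$, so every variable vanishes.

Let $W$ be the result of applying the maps $t\mapsto|t|-\tau_i$ for $i=1,\dots,r$ in turn. It maps $[-\tau_0,\tau_0]$ onto $[-h,h]$, and takes the values $h$ and $-h$ alternately at the even multiples of $h$ in that interval.

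**LEMMA 6.1**

*(i) If the folding inequalities hold and $z\ge0$, then*

$$\mathrm e^{-t}u_0+\mathrm e^tv_0\ge1.99z\qquad\text{for }|t|\le\tau_0-h.\tag{6.2}$$

*(ii) For $|t|\le\tau_0$ they have a solution with $(u_0,v_0)=(\mathrm e^t,\mathrm e^{-t})$ and $1\le z\le2$.*

*Proof*

(i) Put $F_i(t)=\mathrm e^{-t}u_i+\mathrm e^tv_i$. If $\psi=t+\tau_i\ge0$, then

$$F_i(t)=\mathrm e^{-\psi}(u_{i-1}+v_{i-1})+(\mathrm e^\psi-\mathrm e^{-\psi})f_i\le\min\{F_{i-1}(\psi),F_{i-1}(-\psi)\}.$$

Starting from $F_r(0)=2z$, downward induction shows for $i<r$ that $F_i\ge2z$ at all odd multiples of $h$ in $(-\tau_i,\tau_i)$. Between two consecutive odd multiples $t_-<t_+$,

$$F_0(t)=\frac{\sinh(t_+-t)F_0(t_-)+\sinh(t-t_-)F_0(t_+)}{\sinh2h}\ge\frac{2z}{\cosh h}\ge1.99z .$$

(ii) Choose $f_i=\min\{u_{i-1},v_{i-1}\}$. Then $u_iv_i=1$ for all $i$, and $z=\cosh W(t)$. □

A *pair* consists of a solution with positive slacks and positive multipliers $\sigma_i,\sigma_i'$ such that, for some numbers $U_0,V_0,\rho$,

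$$\sum_{i=1}^r(\sigma_ia_i+\sigma'_ia'_i)=U_0u_0+V_0v_0-2\rho z\tag{6.3}$$

holds identically in $u_0,v_0,f_1,\dots,f_r$. The terms $\sigma_ia_i$ and $\sigma_i'a_i'$ are the *products* of the pair.

**LEMMA 6.2**

*For a pair, there are positive numbers $U_i,V_i$ $(0\le i\le r)$, with $U_0,V_0$ as in (6.3) and $U_r=V_r=\rho$, such that*

$$U_{i-1}=\frac{U_i}{\lambda_i}+\sigma_i,\qquad V_{i-1}=\frac{U_i}{\lambda_i}+\sigma_i',\qquad\lambda_iV_i=\frac{U_i}{\lambda_i}+\sigma_i+\sigma_i'.\tag{6.4}$$

*They satisfy*

$$U_iV_i\ge\rho^2,\qquad U_iu_i+V_iv_i=2\rho z+\sum_{j>i}(\sigma_ja_j+\sigma'_ja'_j),\tag{6.5}$$

$$\sum_{i=1}^r\frac{\lambda_iV_i}{\sigma_i+\sigma_i'}\le\frac5{2h}.\tag{6.6}$$

*Moreover, there is a pair with $u_0=v_0>0$, $z>0$ and $U_0=V_0$.*

*Proof*

Define $U_i,V_i$ downward from $U_r=V_r=\rho$ by the first two equations of (6.4). By (6.1),

$$U_{i-1}u_{i-1}+V_{i-1}v_{i-1}=U_iu_i+V_iv_i+\sigma_ia_i+\sigma_i'a_i'+\Big(\frac{U_i}{\lambda_i}+\sigma_i+\sigma_i'-\lambda_iV_i\Big)f_i .$$

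Sum over $i$ and compare coefficients with (6.3). This identifies $U_0$ and $V_0$, and gives the third equation of (6.4) and the equation in (6.5). The third equation for $i=r$ shows that $\rho>0$, so all $U_i,V_i$ are positive. Also $U_{i-1}V_{i-1}=U_iV_i+\sigma_i\sigma_i'$, which completes (6.5).

Put $\varphi_i=\frac12\ln(V_i/U_i)$, $\psi_i=\tau_i+\varphi_i$ and $d_i=\tau_i-|\varphi_i|$, so that $d_r=h$. Both $U_{i-1}$ and $V_{i-1}$ lie between $U_i/\lambda_i$ and $\lambda_iV_i$. Hence $|\varphi_{i-1}|\le\psi_i$, and so $d_{i-1}\ge\tau_i-\varphi_i\ge d_i>0$. One of the two numbers $\tau_i\pm\varphi_i$ equals $d_i$, and the other is at least $\tau_i$. Therefore

$$\frac1{\psi_i}+\frac1{d_{i-1}}\le\frac1{d_i}+\frac1{\tau_i}.$$

Telescoping gives $\sum_i1/\psi_i\le3/h$. The $i$th term of (6.6) equals $1/(1-\mathrm e^{-2\psi_i})\le1+1/(2\psi_i)$. Since $r\le1/h$, (6.6) follows.

For the last assertion, start from $u_r=v_r=U_r=V_r=1$. Going downward, set $f_i=v_i/\lambda_i$, $u_{i-1}=v_{i-1}=v_i\cosh\tau_i$ and $\sigma_i=\sigma_i'=U_i\sinh\tau_i$. The slacks are positive, and (6.4) holds, which implies (6.3). □

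The *angle* of a pair is $\varphi_0=\frac12\ln(V_0/U_0)$. We call the pair *tight* if $z>0$, $|\varphi_0|\le\tau_0-1$, and every product is at most $h^2z\sqrt{U_0V_0}/60$.

**LEMMA 6.3**

*A polygonal path of tight pairs along which the angle changes by $\Lambda$ has at least $(\Lambda-2)/(2h)$ segments.*

*Proof*

Consider one tight pair. Its products sum to at most $z\sqrt{U_0V_0}/300$. Put $\bar u=\mathrm e^{-\varphi_0}u_0/z$ and $\bar v=\mathrm e^{\varphi_0}v_0/z$. By (6.2) and (6.5),

$$1.99\le\bar u+\bar v\le\frac{2\rho}{\sqrt{U_0V_0}}+\frac1{300}\le2.01 .$$

Thus $\rho\ge0.99\sqrt{U_0V_0}$. Each product is then at most $h^2\rho z/50$, and $U_iu_i+V_iv_i\le2.01\rho z$ for all $i$.

Applying (6.2) at $t=\varphi_0\pm\ln2$ gives $\bar u,\bar v\in[0.65,1.36]$. So $t_0=\frac12\ln(u_0/v_0)$ is defined, and $|t_0-\varphi_0|\le\frac12$. Applying (6.2) at $t_0$ gives $u_0v_0\ge0.99z^2$.

Put $\eta_i=\min\{a_i,a_i'\}/\min\{u_{i-1},v_{i-1}\}$. We show by induction that $u_i,v_i>0$, that $u_iv_i\ge0.9z^2$, and that

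$$\eta_i\le\frac{h^2}{10}\cdot\frac{\lambda_iV_i}{\sigma_i+\sigma_i'}.\tag{6.7}$$

Assume the claims for smaller indices. The positive numbers $U_{i-1}u_{i-1}$ and $V_{i-1}v_{i-1}$ have product at least $0.9\rho^2z^2$ and sum at most $2.01\rho z$, so each is at least $0.4\rho z$. Since $\lambda_iV_i\ge\max\{U_{i-1},V_{i-1}\}$, we get

$$\lambda_iV_i\min\{u_{i-1},v_{i-1}\}\ge0.4\rho z.$$

Also $(\sigma_i+\sigma'_i)\min\{a_i,a_i'\}\le h^2\rho z/25$. These two inequalities give (6.7), and then (6.6) gives $\sum_{j\le i}\eta_j\le h/4$. By (6.1),

$$\frac{v_i}{\lambda_i}=(1-\eta_i)\min\{u_{i-1},v_{i-1}\},\qquad1\le\frac{\lambda_iu_i}{\max\{u_{i-1},v_{i-1}\}}\le1+\eta_i.\tag{6.8}$$

Hence $u_i,v_i>0$ and $u_iv_i\ge(1-h/4)u_0v_0\ge0.9z^2$, completing the induction.

Put $t_i=\frac12\ln(u_i/v_i)$. By (6.8), $t_i$ differs from $|t_{i-1}|-\tau_i$ by at most $2\eta_i$. The maps composing $W$ are 1-Lipschitz, so

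$$|t_r-W(t_0)|\le h/2 .$$

Along the path, $t_0$ varies continuously and changes by at least $\Lambda-1$. It therefore visits, in order, at least $(\Lambda-1)/(2h)-1$ consecutive even multiples of $h$. At these places the linear function $u_r-v_r$ is nonzero and alternates in sign. Each segment accounts for at most one alternation, so there are at least $(\Lambda-1)/(2h)-2\ge(\Lambda-2)/(2h)$ segments. □

## 7. Proofs of theorems 4.2 and 4.3

We specify each program by an affine space, an objective, and $n$ affine slack functions that determine the point of the space. Using the slacks as the vector $x$ puts it in the form P. A vector $s$ satisfies the dual equations exactly when the objective minus $\sum_js_jx_j$ is constant on the space. We write $\nu_{\max}=\max_jx_js_j$.

Put $\ell=L/14\ge\ln n$ and $\varepsilon^*=\mathrm e^{-8\ell}$. Both instances will have $\delta_2\le\mathrm e^{5\ell}$, and hence $\ln(n\delta_2/\varepsilon^*)\le L$.

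In each proof we choose $h$ with $1/n\le h=O(n^{-1/2})$, and let $r$ be the least integer with $\tau_0=2^rh\ge5\ell$. By (4.1), $r=O(n^{1/3})$, so section 6 applies when $n$ is large.

*Proof of theorem 4.2*

**The instance.** Put

$$R=nk^{1-1/p},\qquad h=30\,\Gamma^{3/2}/\sqrt R,\qquad\hat\theta=\mathrm e^{3\ell}.$$

Consider first the auxiliary problem of minimizing $u_0+v_0$ subject to the folding inequalities and $z=1$. By lemma 6.2 and scaling, it is strictly primal and dual feasible. Take its central point with all products equal to $\hat\theta$. By symmetry, $u_0$ and $v_0$ have a common value $\hat u$ there. By (6.5) with $U_0=V_0=1$, we have $r\hat\theta<\hat u\le r\hat\theta+1$.

Put $c_w=\hat\theta/(\hat u-1)\ge1/r$ and $B=\hat u+\hat\theta$, so that $\mathrm e^{3\ell}\le B\le\mathrm e^{4\ell}$. Our program is

$$\begin{array}{ll}\text{minimize}&v_0+c_ww+\zeta\\ \text{subject to}&\text{the folding inequalities},\quad z=1,\\&x_0:=B-u_0\ge0,\quad w\ge0,\quad\zeta\ge0,\\&\xi:=u_0-w\ge0\quad(\text{repeated }k\text{ times}).\end{array}$$

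Pad it to $n$ inequalities with nonnegative variables that are fixed to 1 by equations. Let $J$ index the inequalities other than $\zeta\ge0$ and the padding. For large $n$,

$$|J|=2r+k+2\le n/(50\Gamma^3).$$

The starting point extends the auxiliary central point by $\hat w=\hat u-1$ and $\hat\zeta=\hat\theta$, and has $\hat s=\hat\theta\hat X^{-1}e$. It is primal feasible, with $\hat\xi=1$ and $\hat x_0=\hat\theta$.

Let $\tilde s$ be $\hat s$ with the $k$ coordinates of $\xi$ replaced by zero. The dual slacks of $x_0,w,\zeta$ are $1,c_w,1$, so (6.3) shows that $\tilde s$ is dual feasible. Hence optimal solutions exist, and $\delta_1\le\sqrt k$.

With this $\tilde s$ and $\tilde x=\hat x$, equation (2.3) reads

$$N_1=x^Ts+n\hat\theta+(1-\varepsilon)k\hat\theta(\xi-1).$$

At an optimal solution this gives $\delta_2\le n+kB\le\mathrm e^{5\ell}$. At any point with $\varepsilon\le1$, the copies of $\xi$ in $\hat Sx$ contribute $k\hat\theta\xi$ to $N_1$, so all other entries sum to at most $x^Ts+n\hat\theta$. Thus

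$$N_p\le k^{1/p}\hat\theta\xi+x^Ts+n\hat\theta.\tag{7.1}$$

Put $\pi=k\hat\theta\varepsilon$, and note that $\pi\le\mathrm e^{4\ell}$. Up to a constant, the objective of P($\varepsilon$) is the original one plus $\pi\xi$. Let $\Sigma$ be the sum of the dual slacks of the copies of $\xi$. The dual equations show that the folding coordinates form a pair, and that

$$V_0=1,\qquad U_0=\pi-\Sigma+s_0,\qquad s_w=c_w-\pi+\Sigma,\qquad s_\zeta=1.\tag{7.2}$$

Since $u_0\le\mathrm e^{4\ell}$, inequality (6.2) at $t=4\ell$ gives $v_0>0$.

Suppose that $\pi\ge\mathrm e^{-4\ell}$. Take the solution of lemma 6.1(ii) for $t=-\frac12\ln\pi$, scale it to $z=1$, and set $w=0$. This solution is feasible and has $v_0+c_ww+\pi\xi\le2\sqrt\pi$. The function $v_0+c_ww+\pi\xi-\sum_{j\in J}s_jx_j$ is constant on the affine space. Hence every point with this value of $\pi$ satisfies

$$v_0+c_ww+\pi\xi\le2\sqrt\pi+|J|\,\nu_{\max}.\tag{7.3}$$

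**The test keeps $\mu$ small.** Consider a vertex of a $p$-controlled route at which $\pi\ge\mathrm e^{-4\ell}$, $\mu\ge2\hat\theta$ and $N_p>\frac94n\mu$. By (7.1) and (3.4), $k^{1/p}\hat\theta\xi\ge n\mu/2$, that is, $\pi\xi\ge R\varepsilon\mu/2$. At a vertex $\nu_{\max}\le\frac54\Gamma\varepsilon\mu$, so $|J|\nu_{\max}\le R\varepsilon\mu/4$. Now (7.3) gives $\varepsilon\mu\le8\sqrt\pi/R$, or equivalently

$$\mu\le\frac{8k\hat\theta}{R\sqrt\pi}.\tag{7.4}$$

A route that reaches $\varepsilon^*$ crosses the whole window $\mathrm e^{-4\ell}\le\pi\le\mathrm e^{-2\ell}$. Fix any point of the route in this window, and a segment containing it. Since $\sqrt\pi\le1/n$ and $R\le nk$, the right side of (7.4) is at least $2\hat\theta$ at this point. The values of $\pi$ at earlier vertices are no smaller. By (3.5) and (7.4), both ends of the segment therefore have

$$\mu\le\bar\mu:=\frac{8\Gamma k\hat\theta}{R\sqrt\pi},$$

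where $\pi$ is the value at the fixed point.

For a padding coordinate, $x_js_j$ is affine along the segment, as is $\varepsilon$. It is at most $\frac54\Gamma\varepsilon\bar\mu$ at both ends, and so throughout. Hence every point in the window satisfies

$$\nu_{\max}\le\tfrac54\Gamma^2\varepsilon\bar\mu=10\,\Gamma^3\sqrt\pi/R .\tag{7.5}$$

**The pairs in the window are tight.** By (7.5), $|J|\nu_{\max}\le\sqrt\pi$. So (7.3) gives $v_0\le3\sqrt\pi$ and $\xi\le3/\sqrt\pi$. By (7.2), $s_w\ge1/(2r)$, whence $w\le2r\nu_{\max}\le1$.

Inequality (6.2) with $\mathrm e^t=1/(3\sqrt\pi)$ gives $u_0\ge0.33/\sqrt\pi$. For large $n$ it follows that

$$\xi\ge\frac1{4\sqrt\pi},\qquad x_0\ge B-\frac4{\sqrt\pi}\ge\frac1{\sqrt\pi}.$$

Consequently $\Sigma\le k\nu_{\max}/\xi\le\pi/2$ and $s_0\le\nu_{\max}/x_0\le\pi$. By (7.2), $\pi/2\le U_0\le2\pi$.

Now (7.5) yields $\nu_{\max}\le h^2\sqrt{U_0}/60$. The angle is within $\frac12\ln2$ of $-\frac12\ln\pi$, which runs from $\ell$ to $2\ell$. Thus all pairs in the window are tight, and their angle changes by at least $\ell-1$. Lemma 6.3 gives at least $(\ell-3)/(2h)=\Omega(\sqrt R\,L)$ segments. This proves (i).

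**Runs of the algorithm.** In a Newton step between centered points, $|g_j|\le\frac12$. By (3.1), at fraction $t$ of the step every product $x_js_j$ lies between $\frac14$ and $\frac94$ times $(1-t)\bar\varepsilon\bar\mu+t\varepsilon\mu$. The run is therefore a 9-route, and centering gives (3.4).

Since $s_\zeta=1$, each iterate has $\zeta/(\varepsilon\mu)\in[\frac34,\frac54]$. A step multiplies $\zeta$ by at most $\frac32$, so step 3 multiplies $\mu$ by at most $\frac52$. In either variant, $\mu$ is thus either $\hat\theta$ or at most 5 times a value at which the test failed. This gives (3.5) and proves (ii). □

*Proof of theorem 4.3*

Put $h=\sqrt{240\Gamma/n}$, $k=n-2r-1$, $Z=\mathrm e^\ell$ and $\hat\theta=\mathrm e^{-2\ell}$. The smaller program is

$$\text{minimize }u_0\quad\text{subject to the folding inequalities},\quad v_0=1,\quad z\ge0\ \ (\text{repeated }k\text{ times}).$$

By lemma 6.2 and scaling, it is strictly primal and dual feasible. Take its central point with all products $\hat\theta$, whose gap is at most $\mathrm e^{-\ell}$. Lemma 6.1 with $t=0$ provides a feasible *comparison point* with $u_0=1$ and $1\le z\le2$. It also gives, for all feasible solutions,

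$$u_0\ge1.99z-1.\tag{7.6}$$

Hence every optimal solution has $z<2$.

Append the inactive inequality $x_0:=Z-z\ge0$, and guess that it is active by setting $\hat s_0=4Z$ and $\hat x_0=\hat\theta/(4Z)$. This establishes (i).

An optimal primal-dual solution of the smaller program extends to the larger one with $s_0^*=0$. By (2.3) for the smaller program, where we may take $\Phi=0$, its ratios to the starting coordinates are at most $n$. Therefore $\delta_2\le\max\{n,4Z^2/\hat\theta\}\le\mathrm e^{5\ell}$.

In P($\varepsilon$), the objective is $u_0-4\varepsilon Zz$ up to a constant, and

$$x_0=(1-\varepsilon)Z+\varepsilon(\hat z+\hat x_0)-z.$$

Let $\Sigma$ be the sum of the dual slacks of the copies of $z$. The folding coordinates form a pair with

$$U_0=1,\qquad2\rho=\Sigma+4\varepsilon Z-s_0 .$$

Consider a point of a $\Gamma$-route with $\varepsilon\le\frac12$ and $z\le Z/4$. Then $x_0\ge z$, so $s_0z\le\nu_{\max}$, whereas $\Sigma z\ge k\nu_{\max}/\Gamma$. For large $n$ this gives $(\Sigma-s_0)z\ge n\nu_{\max}/(2\Gamma)$. Consequently

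$$\rho\ge2\varepsilon Z,\qquad\nu_{\max}\le\frac{4\Gamma\rho z}n=\frac{h^2\rho z}{60},\qquad u_0+V_0\le2.01\rho z,\tag{7.7}$$

where the last inequality uses (6.5). We draw three conclusions.

First, $z>Z/4$ whenever $\varepsilon=\frac12$. Otherwise (7.7) gives $\rho\ge Z$. Together with (7.6) and $V_0\ge\rho^2$, it also gives $\rho^2-1\le0.51\rho^2$, which is impossible.

Second, $z<4$ at the end of the route. The comparison point is feasible for the final P($\varepsilon$), and the final gap is at most 1. Hence $u_0-4\varepsilon Zz\le2$. Since $4\varepsilon Z\le\frac12$, the claim follows from (7.6).

Third, the pair is tight whenever $\varepsilon\le\frac12$ and $4\le z\le Z/4$. Indeed, (6.2) at $t=\ln z$ gives $u_0\ge0.99z^2$. Since $\rho\le\sqrt{V_0}=\mathrm e^{\varphi_0}$, (7.7) gives

$$0.99z^2+\mathrm e^{2\varphi_0}\le2.01z\,\mathrm e^{\varphi_0}.$$

Thus $|\varphi_0-\ln z|<1$, and the required bound on the products follows from (7.7).

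After its last visit to $\varepsilon=\frac12$, the route therefore contains a path of tight pairs on which $z$ goes from $Z/4$ to 4. The angle changes by at least $\ell-5$ along it. Lemma 6.3 gives at least $(\ell-7)/(2h)=\Omega(\sqrt nL)$ segments. □

## 8. Discussion

### 8.1. THE NORM IN THE MEASURE $\delta_1$

Freund defines $\delta_1$ with the Euclidean norm for ease of computation, and notes that his bounds also hold with the infinity norm [5, remark 8.1]. With a line search the two versions are no longer interchangeable. On every instance of theorem 4.2, the vector $\tilde s$ shows that the infinity-norm version is at most 1. Yet for $p=2$ the rates on these instances range from $\sqrt n$ to $n^{3/4}$. The Euclidean measure is the one that determines the worst-case rate in corollary 4.4.

### 8.2. HOT STARTS AND THE SCOPE OF THE BOUNDS

Theorem 4.3 makes precise the warning in [5, section 8.1] about a wrong guess of the active constraints: one wrong guess can cost the full $\sqrt nL$.

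The theorem also applies to the homogeneous self-dual method [16] from the same starting point, provided that its steps stay in a two-sided neighborhood. Dividing its iterates by the homogenizing variable gives solutions of (2.1), maps segments to segments, and preserves the ratios of the products $x_js_j$.

The lower bounds do not cover methods that change the direction of the residuals, or whose steps leave every fixed two-sided neighborhood. They are stated in terms of $\ln(n\delta_2/\varepsilon^*)$, and we make no claim about the bit size of the instances. Finally, when $\delta_1<\ln^2n$, we do not know whether LS(2) without doubling needs the factor $\ln n$ in theorem 4.1.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry 2(2018)140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810 (2022).

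[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26(2001)193–205.

[4] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Mathematical Programming 113(2008)1–14.

[5] R.M. Freund, An infeasible-start algorithm for linear programming whose complexity depends on the distance from the starting point to the optimal solution, Annals of Operations Research 62(1996)29–57.

[6] G. Gu and C. Roos, Counterexample to a conjecture on an infeasible interior-point method, SIAM Journal on Optimization 20(2010)1862–1867.

[7] V. Kaibel and K. Pashkovich, Constructing extended formulations from reflection relations, in: Proceedings of IPCO (2011).

[8] M. Karimi and L. Tunçel, Primal-dual interior-point methods for domain-driven formulations, Mathematics of Operations Research 45(2020)591–621.

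[9] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, in: Proceedings of ICML (2012).

[10] S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, Mathematical Programming 67(1994)109–119.

[11] S. Mizuno, M.J. Todd and Y. Ye, A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming, Mathematics of Operations Research 20(1995)135–162.

[12] M. Mut and T. Terlaky, A tight iteration-complexity bound for IPM via redundant Klee–Minty cubes, Technical Report, Lehigh University (2013).

[13] A. Skajaa, E.D. Andersen and Y. Ye, Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems, Mathematical Programming Computation 5(2013)1–25.

[14] M. Telgarsky, Benefits of depth in neural networks, in: Proceedings of COLT (2016).

[15] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Annals of Operations Research 62(1996)233–252.

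[16] Y. Ye, M.J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19(1994)53–67.
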